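# A Stack Proof for the Online Stochastic Generalized Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Alaei, Hajiaghayi and Liaghat that the online stochastic generalized assignment problem has a $(1-\frac1{\sqrt k})$-competitive algorithm when every bin is at least $k$ times as large as any item. As in their work, the items are independent with known distributions, an adversary fixes their order in advance, and neither the algorithm nor the offline benchmark learns a size before placing the item. The algorithm is theirs. The new step is to keep the spare capacity of a bin on a last-in-first-out stack, which replaces their induction on distribution functions by one use of independence.

## 1 Introduction

The generalized assignment problem (GAP) asks for a most valuable packing of items into bins of limited capacity, where the value and the size of an item may vary from bin to bin. Alaei, Hajiaghayi and Liaghat [2] introduced the following version.

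**Definition 1 (Online Stochastic GAP).** *Items arrive one at a time. Each has a random type, drawn independently from its own known distribution and observed on arrival. The type specifies a value and a size distribution for every bin. The item must be placed or discarded at once, and its size is observed only after placement. Every bin has capacity at least $k$ times the largest possible size. The objective is the expected total value placed.*

Earlier, Feldman et al. [8] had studied online GAP with adversarial items and free disposal, and Dean, Goemans and Vondrák [5] had studied a knapsack problem in which sizes are learned after insertion. The ratio $1-\frac1{\sqrt k}$ is obtained in [2] by reducing to a one-bin problem that generalizes Alaei's magician's problem. The one-bin problem is analyzed through a "sand displacement process"; see also [1, Section 7]. This is the only earlier proof of the bound for general sizes that we know of, and later work such as [9] uses it as a black box.

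Much more is known when each item consumes either zero units or one. Alaei [1] obtains $1-\frac1{\sqrt{k+3}}$, and Jiang, Ma and Zhang [10] determine the best ratio against the linear programming relaxation. Dinev and Weinberg [6] release capacity on a fixed schedule and obtain $1-O(\frac1{\sqrt k})$, with a larger constant, from a simple random walk argument. Dughmi, Livanos and Nuti [7] give a single-sample analogue. Aminian, Niazadeh and Nuti [3] obtain $1-\sqrt{2/(\pi k)}+O(1/k)$ from a stationary distribution. The papers [3, 10] also treat knapsack constraints, but with constant ratios and with sizes that are seen before the decision.

### 1.1 Our Contribution

We give a simpler proof of the main theorem of [2], with the same algorithm and the same constant. The formal statement is Theorem 3.

**Theorem.** *For online stochastic GAP in the model of Section 2, with any arrival order fixed in advance, a randomized online algorithm earns in expectation at least $1-\frac1{\sqrt k}$ times the expected offline optimum.*

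The algorithm routes items to bins according to a linear program. Each bin releases its capacity gradually, just fast enough to accept every item with probability $\gamma$. A bin of capacity $k$ then spends at most $\gamma k$ in expectation. The whole difficulty is to show that the capacity released but left unspent has expectation at most $\frac1{1-\gamma}$. Given this, the bin releases at most $\gamma k+\frac1{1-\gamma}$, which equals $k$ for $\gamma=1-\frac1{\sqrt k}$.

In [2], the bound on the leftover takes three steps. The authors derive a recurrence for the distribution function of the load. They prove by a two-case induction that this function decays geometrically below a moving threshold. They then integrate by parts and sum the resulting series.

We need none of these steps. Pile the released capacity on a stack and always spend from the top. Each grain of capacity lands in the bottom unit of the stack with probability at least $1-\gamma$, since otherwise it would not have been released. Landing there can only help the grain to remain unspent. So the bottom unit holds at least a $1-\gamma$ share of the expected leftover, which is therefore at most $\frac1{1-\gamma}$. Theorem 4 makes this precise.

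This argument is our only contribution. The linear program, the threshold rule, the reduction and the final accounting come from [1, 2], and we include their proofs to be self-contained. Reading a workload in last-in-first-out order is a classical device of queueing theory; see, for example, Cooper and Niu [4].

## 2 Preliminaries

**Model.** There are $n$ items and $m$ bins. Item $i$ has one of finitely many types, and has type $t$ with probability $p_{it}>0$. If it has type $t$ and is placed in bin $j$, it earns $v_{itj}\ge0$ and occupies a random size $S_{itj}\in[0,1]$, which is revealed after the placement. All types and sizes are independent, and the values and distributions are known.

Bin $j$ has capacity $c_j$, and it may receive an item only while at least one unit of its capacity is free. Let $k=\min_j c_j$. Capacities need not be integers. We assume $k>1$, since otherwise the theorem is trivial.

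An adversary fixes the arrival order before any randomness is drawn. The algorithm learns which item comes next only when it arrives. We number the items in order of arrival.

**Benchmark.** The offline optimum knows all the types from the start and may handle the items in any order. It too learns a size only after placing the item.[^1] When types determine sizes, it has full hindsight. As in [2], we bound its value by a linear program, in which $s_{itj}=\mathbf E[S_{itj}]$:

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i,t,j}v_{itj}\,x_{itj} &&\text{(LP)}\\
\text{subject to}\quad&\sum_{i,t}s_{itj}\,x_{itj}\le c_j&&\text{for all } j,\\
&\sum_j x_{itj}\le p_{it}&&\text{for all } i,t,\\
&x_{itj}\ge0&&\text{for all } i,t,j.
\end{aligned}
$$

**Theorem 1.** *The expected value of the offline optimum is at most the optimal value of (LP).*

*Proof.* Let $I_{itj}$ indicate that item $i$ has type $t$ and is placed in bin $j$ by the offline optimum, and set $x_{itj}=\mathbf E[I_{itj}]$. Then $\sum_jx_{itj}\le p_{it}$, and the objective at $x$ is the expected offline value. The placement is decided before $S_{itj}$ is revealed, so $I_{itj}$ is independent of $S_{itj}$. Taking expectations in $\sum_{i,t}S_{itj}I_{itj}\le c_j$ gives the capacity constraint. ∎

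[^1]: This convention is implicit in [2, Theorem 1], and it is necessary. Take one bin and $n$ items of value 1, each of size 0 or 1 with equal probability. Seeing the sizes in advance earns at least $n/2$ in expectation, while by Theorem 1 no policy that learns them after placement earns more than $2k$.

## 3 The Generalized Magician's Problem

Each bin faces the following problem from [2], in which capacity is called *mana*.

**Definition 2 (The Generalized Magician's Problem).** *A magician with $k$ units of mana is shown boxes $1,\dots,n$ in turn. Opening box $i$ costs $X_i\in[0,1]$ units and is allowed only if at least one unit remains. The costs are independent, their distributions are fixed in advance, and $\sum_i\mathbf E[X_i]\le k$. The magician learns the distribution of $X_i$ when box $i$ is shown, and learns its value only by opening the box. The goal is to open every box with probability at least $\gamma$.*

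Let $Y_i$ indicate that box $i$ is opened, and let $W_i=\sum_{\ell<i}Y_\ell X_\ell$ be the mana spent before box $i$. The strategy of [1, 2] opens a box on the $\gamma$ fraction of runs that have spent the least.

**Definition 3 ($\gamma$-Conservative Magician).** *Fix $\gamma\in(0,1)$. The threshold for box $i$ is*

$$\theta_i=\min\{w:\Pr[W_i\le w]\ge\gamma\}.\tag{1}$$

*The magician opens the box if $W_i<\theta_i$ and skips it if $W_i>\theta_i$. If $W_i=\theta_i$, he opens it with probability $q_i$, using a fresh coin, where $q_i\in[0,1]$ satisfies*

$$\Pr[W_i<\theta_i]+q_i\Pr[W_i=\theta_i]=\gamma.\tag{2}$$

The minimum in (1) exists by right-continuity, and $q_i$ exists because $\Pr[W_i<\theta_i]\le\gamma\le\Pr[W_i\le\theta_i]$. These probabilities are unconditional. Thus $\theta_i$ and $q_i$ are deterministic numbers, fixed by $\gamma$ and the distributions of $X_1,\dots,X_{i-1}$, and the rule needs no knowledge of later boxes.

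**Theorem 2 ($\gamma$-Conservative Magician).** *In the setting of Definition 2, let $0<\gamma\le1-\frac1{\sqrt k}$. Then $\theta_i\le k-1$ for all $i$, so the $\gamma$-conservative magician opens a box only when at least one unit of mana remains. He opens each box with probability exactly $\gamma$.*

The proof is given in Section 5.

## 4 The Online Algorithm

The algorithm of [2] gives each bin its own magician.

**Definition 4 (Online Stochastic GAP Algorithm).**

1. *Compute an optimal solution $x$ of (LP).*
2. *Give each bin $j$ a $\gamma$-conservative magician with $c_j$ units of mana.*
3. *When item $i$ arrives, with type $T_i$:*
   - *(a) Draw a bin $J_i$, choosing $j$ with probability $x_{iT_ij}/p_{iT_i}$ and choosing no bin with the remaining probability.*
   - *(b) For each $j$, let $X_{ij}=S_{iT_ij}$ if $J_i=j$, and let $X_{ij}=0$ otherwise. Show magician $j$ a box with cost $X_{ij}$. The distribution he is told is the unconditional one, averaged over $T_i$ and $J_i$.*
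   - *(c) If a bin was drawn and its magician opens his box, place the item there. Otherwise discard it.*

An opened box has nonzero cost only if the item is placed in that bin. Hence the algorithm observes every cost that is paid, and the mana spent by magician $j$ always equals the load of bin $j$.

**Theorem 3.** *In the model of Section 2, let $0<\gamma\le1-\frac1{\sqrt k}$. The algorithm of Definition 4 places an item only in a bin with at least one free unit. Its expected value is $\gamma$ times the optimal value of (LP), and hence at least $\gamma$ times the expected offline optimum.*

*Proof.* Fix a bin $j$. The costs $X_{1j},\dots,X_{nj}$ are independent and lie in $[0,1]$, and

$$\sum_i\mathbf E[X_{ij}]=\sum_{i,t}s_{itj}\,x_{itj}\le c_j.$$

Since $\gamma\le1-1/\sqrt{c_j}$, Theorem 2 applies to magician $j$. This proves the first claim and shows that he opens box $i$ with probability $\gamma$.

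That decision depends only on the earlier costs and on his own coins, so it is independent of $(T_i,J_i)$. Item $i$ therefore has type $t$ and is placed in bin $j$ with probability $\gamma x_{itj}$. The expected value is $\gamma\sum_{i,t,j}v_{itj}x_{itj}$, and Theorem 1 completes the proof. ∎

The bound on $\gamma$ serves only to keep the thresholds of bin $j$ at most $c_j-1$. The same proof therefore applies to the constant $\gamma_k$ of [2], defined as the largest $\gamma$ that does so on all instances with capacities at least $k$. Theorem 2 shows that $\gamma_k\ge1-\frac1{\sqrt k}$.

## 5 Analysis of the Generalized $\gamma$-Conservative Magician

To prove Theorem 2, let the magician follow Definition 3 as if his mana were unlimited. Part 1 computes what he spends. Part 2 shows that his thresholds never exceed $k-1$, so that $k$ units suffice.

**Part 1.** By (2), $\Pr[Y_i=1]=\gamma$. Since $Y_i$ is determined by the earlier costs and the coins, it is independent of $X_i$. Hence

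$$\mathbf E[W_{n+1}]=\gamma\sum_i\mathbf E[X_i]\le\gamma k.\tag{3}$$

**Part 2.** Since $0=W_1\le W_2\le\cdots$, we have $0=\theta_1\le\theta_2\le\cdots$. Put $\theta_0=-1$. The following process only keeps accounts and does not affect any decision.

**Definition 5 (Stack Process).** *Call the points of $[-1,\theta_n)$ grains of mana, and measure sets of grains by length. Start with an empty stack. In round $i$, first lay the interval of grains $[\theta_{i-1},\theta_i)$ on top of the stack, in increasing order. Then, if box $i$ is opened, remove the top $X_i$ units.*

A stack of height $h$ occupies the positions $[0,h)$, and a grain keeps its position until it is removed. When box $i$ is considered, the height is $\theta_i+1-W_i$. Definition 3 thus says that *the box is opened if the height exceeds 1, and skipped if the height is below 1.* In particular, the stack always covers the cost of an opened box. Its final height is

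$$R=\theta_n+1-W_{n+1}.\tag{4}$$

**Theorem 4 (Stack).** *For independent costs in $[0,1]$ and any $\gamma\in(0,1)$, we have $\mathbf E[R]\le\frac1{1-\gamma}$.*

*Proof.* Fix a grain $u\in[\theta_{i-1},\theta_i)$. It lands in round $i$ at position $u+1-W_i$. Call it *high* if this position is at least 1, that is, if $W_i\le u$. Since $u<\theta_i$, the minimality in (1) gives

$$\Pr[u\text{ is high}]\le\gamma.$$

Say that $u$ *survives* if it is never removed. This happens exactly when the mana spent since it landed always stays below the mana laid on top of it:

$$\sum_{\ell=i}^{r}Y_\ell X_\ell<\theta_r-u\qquad\text{for all }r=i,\dots,n.$$

Let $B$ be the event that these inequalities hold with every $Y_\ell$ replaced by 1. We make three observations.

- If $B$ occurs, then $u$ survives, because $Y_\ell X_\ell\le X_\ell$.
- If $u$ is high and survives, then $B$ occurs. Indeed, the height exceeds 1 from the moment $u$ lands, so all of the boxes $i,\dots,n$ are opened.
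- $B$ is independent of whether $u$ is high. The thresholds are deterministic, so $B$ depends only on $X_i,\dots,X_n$, and these are independent of $W_i$.

Together they give

$$\Pr[u\text{ is high and survives}]\;\le\;\Pr[u\text{ is high}]\cdot\Pr[B]\;\le\;\gamma\,\Pr[u\text{ survives}].$$

The surviving grains make up the final stack, so they have measure $R$. The high ones among them have measure at least $R-1$. Integrating the last inequality over $u$ yields $\mathbf E[R]-1\le\gamma\,\mathbf E[R]$. As $R$ is bounded, the theorem follows. ∎

*Proof of Theorem 2.* Take expectations in (4) and apply (3) and Theorem 4. For every $i$,

$$\theta_i+1\;\le\;\theta_n+1\;=\;\mathbf E[W_{n+1}]+\mathbf E[R]\;\le\;\gamma k+\frac1{1-\gamma}\;\le\;k,$$

where the last step is the hypothesis $(1-\gamma)^2\ge1/k$. So box $i$ is opened only when $W_i\le\theta_i\le k-1$, and by Part 1 it is opened with probability $\gamma$. ∎
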